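# On the stopping of stabilized SQP methods when Lagrange multipliers do not exist

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton–Lagrange method may converge to a minimizer without Lagrange multipliers and never pass the approximate KKT stopping test. Andreani, Martínez, Santos and Svaiter asked whether stabilized methods are free from this defect. We show that they are not, whatever the stabilization parameters. There is a convex polynomial problem in three variables, with an open set of starting points, on which full-step stabilized SQP converges to the solution for every bounded sequence of parameters, while at every iterate the gradient of the Lagrangian has norm at least $0.99\|\nabla f\|$ for every multiplier. The result extends to Newtonian penalty iterations and, in higher dimension, to step lengths above any prescribed positive bound. On the other hand, with the usual parameter, every run that converges to a feasible point passes the test if the constraints are quadratic. This is false for cubic constraints. Finally, we prove local convergence at equality-constrained minimizers without multipliers that have corank one and satisfy a definiteness condition. There, from suitable starting points, the usual method stops after $\Theta(\varepsilon^{-1/2})$ iterations, and a rescaling of its parameter reduces this to $\Theta(\log(1/\varepsilon))$.

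**Keywords:** constrained optimization; stabilized SQP; sequential optimality conditions; stopping criteria; abnormal minimizers

**AMS Subject Classification:** 90C30; 90C46; 90C55

## 1. Introduction

A nonlinear programming code reports success when its Karush–Kuhn–Tucker (KKT) residual is small. This test makes sense even at a minimizer that has no Lagrange multipliers, because every local minimizer is a limit of points with vanishing residual [1,4]. A particular algorithm, however, need not visit such points. It may converge to the solution and never stop.

Andreani, Martínez, Santos and Svaiter [3] proved that this is the rule for the Newton–Lagrange, or sequential quadratic programming (SQP), method on one-dimensional problems without multipliers. Andreani, Martínez and Santos [2] then gave examples in which no other choice of the dual sequence repairs the failure. The natural remedy is dual stabilization, and the conclusions of [3] leave open whether stabilized SQP (sSQP) and related Newton methods pass the test.

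The existing theory does not decide this question. The local analysis of sSQP, from Wright [16] and Hager [10] through [8,12] to the recent work [17], takes place near a primal–dual solution, which in our situation does not exist. Approximate KKT properties are known for globalized algorithms, such as those of [3,9,18], but their proofs rely on merit functions and tests on the subproblems. They do not tell us what stabilization itself achieves.

Our main result, Theorem 3.4, answers the question negatively for all parameter rules at once. On one convex polynomial problem in $\mathbb R^3$, from an open set of starting points, full-step sSQP converges to the solution for every bounded sequence of stabilization parameters. Yet no iterate is an approximate KKT point, whatever multiplier is attached to it. The parameters may be chosen with complete knowledge of the problem. The theorem also covers Newtonian penalty and augmented Lagrangian iterations and small errors in the stationarity equation. With more variables, it covers arbitrary step lengths in a prescribed interval $[t_{\min},1]$.

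The closest earlier result is [2], which concerns the unstabilized method. Convex functions designed to make Newton's method cycle appear in [6,13]. Here the iterates converge, and it is their direction of approach that cycles. The difficulty is to keep this direction trapped under every choice of the parameters.

We also identify situations in which stabilization does help. With the usual parameter, a run that converges to a feasible point passes the test if the constraints have degree at most two, or if the run has finite length. Degree three already allows failure. At the corank-one minimizers described by Assumption A below, we obtain a local convergence theorem with exact orders. We know of no earlier theorem of this kind for sSQP without multipliers. It shows that the usual method is sublinear, and that a simple change of the parameter gives both linear convergence and termination. Superlinear methods exist for some singular problems [11,14], but they change the system being solved or use extrapolation.

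Section 2 describes the stopping tests and the iteration. Section 3 contains the negative results and Section 4 the positive ones. Section 5 discusses their scope.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $\nabla h=(h')^T$, and $v_+$ is the componentwise positive part of $v$. We write $a\asymp b$ if $a/b$ lies between two positive constants. The letter $C$ denotes positive constants that may change from line to line.

## 2. Background

Consider the problem
$$\text{Minimize } f(x)\quad\text{subject to } h(x)=0,\quad g(x)\le 0, \tag{1}$$
where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ have locally Lipschitz second derivatives. For $y=(\lambda,\mu)\in\mathbb R^m\times\mathbb R^p_+$ let $L=f+\lambda^Th+\mu^Tg$, and put
$$r=\nabla_xL(x,y),\qquad R=\big\|\big(r,\ h(x),\ \min\{\mu,-g(x)\}\big)\big\|. \tag{2}$$
We call $R\le\varepsilon$ the *AKKT test*. Up to the choice of norm, it is the approximate KKT criterion of [1,3]. The *CAKKT test* of [4] also requires $|\lambda_ih_i(x)|\le\varepsilon$ and $|\mu_ig_i(x)|\le\varepsilon$ for all $i$. Following [3], we call a run *suitable* if, for every $\varepsilon>0$, some iterate passes the AKKT test.

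Let $H_k=\nabla^2_{xx}L(x^k,y^k)$. Given $\sigma_k>0$, an sSQP iteration sets $x^{k+1}=x^k+d^k$, where $(d^k,y^{k+1})$ is any solution of
$$\nabla f(x^k)+H_kd^k+\nabla h(x^k)\lambda^{k+1}+\nabla g(x^k)\mu^{k+1}=0, \tag{3}$$
$$\lambda^{k+1}=\lambda^k+\frac{h(x^k)+h'(x^k)d^k}{\sigma_k},\qquad \mu^{k+1}=\Big(\mu^k+\frac{g(x^k)+g'(x^k)d^k}{\sigma_k}\Big)_+. \tag{4}$$
The usual parameter is $\sigma_k=R_k$. While the primal iterates stay in a bounded set, (3) and Taylor's formula give
$$\|r^{k+1}\|\le C\|d^k\|\big(\|y^{k+1}-y^k\|+\|d^k\|\big)+C'\|y^k\|\,\|d^k\|^2. \tag{5}$$
One can take $C'=0$ if the constraints are polynomials of degree at most two.

## 3. Stabilized Newton methods and the failure of approximate KKT conditions

In this section there is a single constraint $h(x)=0$. We study the family of iterations
$$\nabla f(x^k)+H_kd^k+\hat\lambda_k\nabla h(x^k)=e^k,\qquad h(x^k)+h'(x^k)d^k=\sigma_k(\hat\lambda_k-\bar\lambda_k), \tag{6}$$
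$$x^{k+1}=x^k+t_kd^k,\qquad \lambda_{k+1}=\lambda_k+t_k(\hat\lambda_k-\lambda_k). \tag{7}$$
Here $\bar\lambda_k$ is a reference multiplier, $t_k$ is a step length and $e^k$ is an error.

For $t_k=1$ and $e^k=0$ the family contains the following methods.

- If $\sigma_k=0$, it is SQP.
- If $\bar\lambda_k=\lambda_k$, it is sSQP.
- If $\bar\lambda_k=0$, it is the Newtonian penalty step of [3, Section 4] without bounds; see also [15].
- For general $\bar\lambda_k$, it is the augmented Lagrangian form of recursive quadratic programming [5], with the exact Hessian.

Given $t_{\min}\in(0,1]$ and $\kappa>0$, we call a step *admissible* if
$$\sigma_k\ge0,\qquad 0\le\bar\lambda_k\le\lambda_k,\qquad \sigma_k(\lambda_k-\bar\lambda_k)\le h(x^k), \tag{8}$$
$$t_{\min}\le t_k\le1,\qquad \|e^k\|\le\kappa\big(1+\|d^k\|/\|x^k\|\big). \tag{9}$$
In our example $h\ge0$ and $\lambda_k>0$, so (8) places no restriction on the parameter of sSQP. Condition (9) allows Hessian corrections of norm up to $\kappa/\|x^k\|$.

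The first lemma gives a convex function on which Newton steps never approach the minimizer, for any step lengths between $0.83\,t_{\min}$ and $1.72$.

**LEMMA 3.1** *Let $B=[-0.72,\,1-0.83\,t_{\min}]$. There exist $n$, a $C^\infty$ function $P_0:\mathbb R^{n-1}\to\mathbb R$ with positive definite Hessian, points $w_i$, and compact sets $V_i$ with nonempty interior, indexed modulo $n$, such that for all $u\in V_i$ and $\beta\in B$*
$$\nabla P_0(u)\ne0,\qquad \nabla^2P_0(u)^{-1}\nabla P_0(u)=u-w_{i+1},\qquad (1-\beta)w_{i+1}+\beta u\in\operatorname{int}V_{i+1}. \tag{10}$$
*If $t_{\min}=1$, one can take $n=3$.*

*Proof* Let the $w_i$ be the vertices of a simplex in $\mathbb R^{n-1}$, with barycentric coordinates $p_i(u)$. Put $b=\max_{\beta\in B}|\beta|<1$ and $u^+=(1-\beta)w_{i+1}+\beta u$. We first construct nonempty compact sets $T_i$ and affine functions $\ell_i$ with $\ell_i(w_{i+1})=0$ such that
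$$u\in T_i\quad\Longrightarrow\quad u^+\in T_{i+1}\ \ (\beta\in B),\qquad \ell_i(u)>\max\{0,\ell_j(u)\}\ \ (j\ne i). \tag{11}$$

*General $t_{\min}$.* Let $\epsilon_n=4b^n/(1-b)$. Take $n$ so large that $b^n\le1/2$ and
$$b^j+\epsilon_n<1-j/n \tag{12}$$
for $j=1$ and $j=n-1$. By convexity, (12) then holds for $1\le j\le n-1$. Put $S_{i,j}=\sum_{l=j}^{n-1}p_{i-l}$, so that $S_{i,0}=1$, and define
$$T_i=\{u:\ |p_{i-j}(u)|\le4b^j,\ \ |S_{i,j}(u)|\le b^j+\epsilon_n,\ \ 0\le j\le n-1\}.$$
This set is compact and contains $w_i$. Let $u\in T_i$. Since $p_{i+1}=p_{i-(n-1)}$, we have $|p_{i+1}(u^+)|\le2+4b^n\le4$. For $1\le j\le n-1$,
$$p_{i+1-j}(u^+)=\beta p_{i-(j-1)}(u),\qquad S_{i+1,j}(u^+)=\beta\big(S_{i,j-1}(u)-p_{i+1}(u)\big).$$
As $b\epsilon_n+4b^n=\epsilon_n$, it follows that $u^+\in T_{i+1}$.

Let $\ell_i=\sum_{j=0}^{n-1}(n-1-j)p_{i-j}$. Then $\ell_i(w_{i+1})=0$ and $\ell_i-\ell_{i-1}=np_i-1$. Hence
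$$\ell_i-\ell_{i-j}=n(1-j/n-S_{i,j}),\qquad 1\le j\le n-1,$$
which is positive on $T_i$ by (12). The largest $\ell_i$ is positive because $\sum_i\ell_i=n(n-1)/2$. This proves (11).

*The case $t_{\min}=1$, $n=3$.* Now $B=[-0.72,0.17]$. Take $\ell_i=p_i$, write $(a_0,a_1,a_2)=(p_i,p_{i-1},p_{i-2})(u)$, and define $T_i$ by
$$\max\{a_1,a_2\}+0.01\le a_0\le1.9,\qquad -1.37\le a_1\le0.33,\qquad -0.24\le a_2\le0.99.$$
This set contains $w_i$, and $a_0>1/3$ on it. The corresponding coordinates of $u^+$ are
$$(a_0^+,a_1^+,a_2^+)=\big(1-\beta(1-a_2),\ \beta a_0,\ \beta a_1\big).$$
Thus $a_0^+\le1.893$, $a_1^+\in[-1.368,0.323]$ and $a_2^+\in[-0.238,0.987]$. If $\beta\le0$, then $a_0^+\ge1$. If $\beta>0$, then $a_0^+\ge0.78$ and $a_2^+\le0.06$. In both cases $u^+\in T_{i+1}$, and (11) holds.

*Construction of $P_0$.* For $\epsilon>0$, the function
$$\max_i\big\{(\ell_i(u))_+^2+\epsilon\|u-w_{i+1}\|^2\big\}$$
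is strongly convex. If $\epsilon$ is small, (11) shows that near $T_i$ it equals $\ell_i(u)^2+\epsilon\|u-w_{i+1}\|^2$. This is a quadratic with minimizer $w_{i+1}\notin T_i$.

Let $P_0$ be its convolution with a smooth even probability density of small support. Strong convexity is preserved, and near $T_i$ the quadratic changes only by a constant. Finally, let $V_i=\{u:\operatorname{dist}(u,T_i)\le\epsilon'\}$ with $\epsilon'>0$ small. For $u\in V_i$ we have $\operatorname{dist}(u^+,T_{i+1})\le b\epsilon'<\epsilon'$, and (10) follows. ■

Next we place $P_0$ inside a convex homogeneous polynomial. Write $x=(\xi,z)\in\mathbb R\times\mathbb R^{n-1}$ and $V=\bigcup_iV_i$. We use the standard device of adding a high power of the norm.

**LEMMA 3.2** *Let $\eta>0$. For every sufficiently large even $\nu$ there is a polynomial $P$ of degree $\nu$, with positive definite Hessian and $\|P-P_0\|_{C^2(V)}\le\eta$, such that for all sufficiently small $\delta>0$ the homogeneous polynomial*
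$$h(\xi,z)=\xi^\nu\big(1+\delta P(z/\xi)\big) \tag{13}$$
*satisfies $\nabla^2h(x)\succ0$ and $h(x)>0$ for all $x\ne0$.*

*Proof* Choose $a>0$ with $1+\|u\|^2<a^2$ on $V$. Choose a polynomial $P_1$ that is within $\eta/2$ of $P_0$ in the $C^2$ norm on the ball $\|u\|\le2a$, and has positive definite Hessian there.

Let $W(u)=(1+\|u\|^2)/a^2$ and $P=P_1+W^{\nu/2}$. The second term tends to zero in $C^2(V)$ as $\nu\to\infty$, and its Hessian is at least $\nu a^{-2}W^{\nu/2-1}I$. Outside the ball we have $W\ge4$, so for large $\nu$ this dominates $\nabla^2P_1$. Hence $\nabla^2P\succ0$ everywhere. We also require $\nu\ge\deg P_1+3$.

Put
$$F(x)=\xi^\nu P(z/\xi)=\xi^\nu P_1(z/\xi)+(\|x\|/a)^\nu.$$
The first term on the right is divisible by $\xi^3$, so $\nabla^2F\succ0$ when $\xi=0$ and $z\ne0$. When $\xi\ne0$, we have $\nabla^2_{zz}F=\xi^{\nu-2}\nabla^2P(z/\xi)\succ0$. Therefore, at each point of the unit sphere, the Hessian of $F+\xi^\nu/\delta$ is positive definite for small $\delta$.

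The sets on which this holds are open and increase as $\delta$ decreases. By compactness, they cover the sphere for all small $\delta$. Homogeneity gives $\nabla^2h\succ0$ off the origin, and then $\nu(\nu-1)h(x)=x^T\nabla^2h(x)x>0$. ■

Take $f(x)=-\xi$ and $h$ as in (13). The step (6) can be computed in closed form. For $\xi>0$, $u=z/\xi\in V$ and $\lambda>0$, define
$$G=1+\delta P(u),\qquad N=\nabla^2P(u)^{-1}\nabla P(u),\qquad E=\frac{\nabla G^TN}{G},\qquad \gamma=1-\frac1\nu,$$
$$\tau=\frac1{\nu\lambda\xi^{\nu-1}G\,(1-\gamma E)},\qquad s=\frac{\sigma\lambda}{h(x)},\qquad c=\frac{\sigma(\lambda-\bar\lambda)}{h(x)},\qquad \theta=\frac1{1+\gamma s}. \tag{14}$$
On $V$ we have $G=1+O(\delta)$ and $E=O(\delta)$, so $\tau>0$ for small $\delta$.

**LEMMA 3.3** *Write $\hat\lambda=(1+\rho)\lambda$. For $\sigma\ge0$ and $e=0$, the unique solution of (6) is*
$$\rho=\theta\big(\tau-1+\gamma(1-\tau E)-\gamma c\big),\qquad d=-\frac{1+\rho-\tau}{\nu-1}\,x-\tau\xi\,(0,N). \tag{15}$$
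*An error $e$ adds $\Delta\rho=\theta\,x^Te/(\nu\lambda h(x))$ to $\rho$, and adds $H^{-1}e-\Delta\rho\,x/(\nu-1)$ to $d$.*

*Proof* The system is nonsingular because $H=\lambda\nabla^2h\succ0$ and $\nabla h\ne0$. Write $d=ax+\xi(0,w)$ and $\tau'=1+\rho+(\nu-1)a$. By Euler's identity $\nabla^2h\,x=(\nu-1)\nabla h$, the first equation of (6) with $e=0$ is
$$\nabla f+\lambda\big(\tau'\nabla h+\xi\,\nabla^2h\,(0,w)\big)=0.$$
Its $z$-components give $\tau'\nabla G+\nabla^2G\,w=0$, that is, $w=-\tau'N$. Its inner product with $x$ gives
$$\lambda\xi^{\nu-1}\big(\tau'\nu G+(\nu-1)\nabla G^Tw\big)=1,$$
that is, $\tau'=\tau$. This proves the formula for $d$.

The second equation of (6), divided by $h$, now reads
$$1-(1+\rho-\tau)/\gamma-\tau E=s\rho+c.$$
Solving it gives the formula for $\rho$.

The changes caused by $e$ satisfy $H\Delta d+\lambda\Delta\rho\,\nabla h=e$ and $\nabla h^T\Delta d=\sigma\lambda\Delta\rho$. The stated values follow from $H^{-1}\nabla h=x/((\nu-1)\lambda)$ and $\nabla h^Tx=\nu h$. ■

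Thus the direction $u$ makes approximately a Newton step for $P$ of length $t\tau$. The stabilization parameter has almost no effect on this step, and acts mainly through the next value of $\tau$. We now show that it cannot move $\tau$ out of $[0.83,1.72]$.

**THEOREM 3.4** *Let $t_{\min}\in(0,1]$. There exist a dimension $n$, equal to $3$ if $t_{\min}=1$, a linear function $f$ with $\|\nabla f\|=1$, a homogeneous polynomial $h$ with $\nabla^2h(x)\succ0$ for $x\ne0$, a number $\kappa>0$, and an open set $U$ of pairs $(x,\lambda)$ that contains pairs with $x$ arbitrarily close to $0$, with the following properties.*

*The origin is the unique solution of "minimize $f(x)$ subject to $h(x)=0$", and it has no Lagrange multiplier. Every run of (6)–(7) that starts in $U$ and takes admissible steps satisfies:*

(a) *$x^k\ne0$, $\lambda_k>0$ and $\hat\lambda_k>0$. In particular, $H_k\succ0$ and the system (6) is nonsingular.*

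(b) *For every $k$,*
$$\min_{\lambda\in\mathbb R}\|\nabla f(x^k)+\lambda\nabla h(x^k)\|\ge0.99.$$

(c) *If $\bar\lambda_k=\lambda_k$ for all $k$, then $\{R_k\}$ is bounded. If also $\sum_k1/(1+\sigma_k)=\infty$, then $x^k\to0$.*

(d) *If $\sigma_k\to0$, then $x^k\to0$.*

(e) *$\lambda_{k+1}\ge\bar\lambda_k$, and (8) holds at iteration $k+1$ whenever $0\le\sigma_{k+1}\le\sigma_k$ and $\bar\lambda_k\le\bar\lambda_{k+1}\le\lambda_{k+1}$.*

*Proof* Take $f=-\xi$ and $h$ from Lemmas 3.1 and 3.2. The origin is the only feasible point, and $\nabla h(0)=0\ne\nabla f$. Let $J=[0.83,1.72]$ and
$$U=\{(x,\lambda):\ \xi>0,\ \lambda>0,\ u\in\operatorname{int}V_0,\ \tau\in\operatorname{int}J\}.$$
This set is open and contains pairs with any prescribed $\xi>0$.

*One step.* Consider an admissible step from a point with $\xi,\lambda>0$, $u\in V_i$ and $\tau\in J$. By (8), $c\in[0,1]$ and $\theta\in(0,1]$.

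We choose $\eta$ small, $\nu$ large, $\delta$ small and $\kappa$ small, in this order. In this proof, $o(1)$ denotes a quantity that these choices make arbitrarily small, uniformly over all such points and steps.

Once $\nu$ and $\delta$ are fixed, we have $\lambda\xi^{\nu-1}\asymp1$. By homogeneity, $\|H^{-1}\|\le C\xi$ and $\lambda h\asymp\xi$. By Lemma 3.3, the error changes $\rho$ by at most $C\theta\|e\|$ and $d$ by at most $C\xi\|e\|$. In particular $\|d\|\le C\|x\|(1+\|e\|)$, so (9) gives $\|e\|\le C\kappa$ for small $\kappa$. Hence (15) and (10) yield
$$\rho=\theta\big(\tau-c+o(1)\big),\qquad u^+=(1-t\tau)u+t\tau\,w_{i+1}+o(1), \tag{16}$$
together with $\xi^+>0$ and
$$(\xi/\xi^+)^{\nu-1}=\exp\big(t(1+\rho-\tau)\big)+o(1).$$
It follows that $\rho\ge-0.2$, so $\hat\lambda$ and $\lambda^+=(1+t\rho)\lambda$ are positive. Since $1-t\tau\in B$, (10) and compactness give $u^+\in V_{i+1}$. Therefore (14) gives
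$$\tau^+=\Psi+o(1),\qquad \Psi=\tau\exp\big(t(1-\tau)\big)\,\frac{\exp(t\rho_0)}{1+t\rho_0},\qquad \rho_0=\theta(\tau-c)\in[-0.17,\tau].$$

*Invariance of $J$.* We claim that $0.83<\Psi<1.72$ on the compact set $\tau\in J$, $\rho_0\in[-0.17,\tau]$, $t\in[t_{\min},1]$.

For the lower bound, note that the last factor of $\Psi$ is at least $1$. If $\tau<1$, then $\Psi>\tau\ge0.83$. If $\tau\ge1$, then
$$\Psi\ge\tau\exp(1-\tau)\ge1.72\exp(-0.72)>0.837.$$

For the upper bound, suppose first that $\rho_0\ge0$. Then $\Psi$ increases with $\rho_0$, so
$$\Psi\le\frac{\tau\exp t}{1+t\tau}\le\frac{1.72\exp t}{1+1.72\,t}<1.72,$$
because $\exp t\le1+(\exp(1)-1)t<1+1.72\,t$.

If $\rho_0<0$, use the inequality $a-\log(1+a)\le a^2$, valid for $a\ge-1/2$. It gives $\Psi\le\tau\exp(t(1.03-\tau))$. This is less than $\tau$ if $\tau>1.03$, and at most $1.03\exp(0.2)<1.72$ otherwise.

The claim follows. By compactness, the parameters can be fixed so that $\tau^+\in J$. By induction, $u^k\in V_k$ and $\tau_k\in J$ for all $k$. This proves (a), and also
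$$\lambda_k\|x^k\|^{\nu-1}\asymp1. \tag{17}$$

*Proof of (c).* Here $c_k=0$, so (16) gives $\lambda_{k+1}\ge(1+t_{\min}\theta_k/2)\lambda_k$. By (17), $x^k$ and $\lambda_k\nabla h(x^k)$ are bounded, and hence so is $R_k$.

If $\lambda_k$ were bounded, $h(x^k)$ would be bounded away from zero, and so $\theta_k\ge1/(C(1+\sigma_k))$. When the series diverges, this forces $\lambda_k\to\infty$, a contradiction. Thus $\lambda_k\to\infty$, and $x^k\to0$ by (17).

*Proof of (d).* Fix $M>0$. If $\lambda_k\le M$, then (17) gives $c_k\le s_k\le C_M\sigma_k$. So for large $k$, the inequality $\lambda_k\le M$ implies $\rho_k\ge1/2$. Since always $\rho_k\ge-0.2$, the multipliers eventually exceed $M$ and then never fall below $0.8M$. Hence $\lambda_k\to\infty$ and $x^k\to0$.

*Proof of (e).* Since $\theta\gamma c=(1-\theta)(1-\bar\lambda/\lambda)$, Lemma 3.3 gives
$$\hat\lambda=\theta\big(1+\tau+o(1)\big)\lambda+(1-\theta)\bar\lambda\ge\bar\lambda.$$
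Thus $\lambda^+\ge\bar\lambda$. By convexity of $h$, (6) and (8),
$$h(x^+)\ge(1-t)h(x)+t\sigma(\hat\lambda-\bar\lambda)\ge\sigma(\lambda^+-\bar\lambda),$$
which implies (e).

*Proof of (b).* The minimum in (b) equals $\|\nabla_zh(x^k)\|/\|\nabla h(x^k)\|$. For small $\eta$, $\nabla P$ does not vanish on the compact set $V$. Hence $|\partial_\xi h(x^k)|\le C\|\nabla_zh(x^k)\|$, with $C$ independent of the run.

Now replace $h(\xi,z)$ by $h(\xi,az)$, with $a$ large. This linear change of variables preserves $f$ and maps runs of (6)–(8) to runs of (6)–(8). Its effect on (9) is absorbed by reducing $\kappa$. At corresponding points it multiplies $\nabla_zh$ by $a$ and leaves $\partial_\xi h$ unchanged. So (b) holds for the transformed problem and the transformed set $U$, and the other assertions are preserved. ■

Part (c) covers every bounded sequence $\sigma_k$ and every rule $\sigma_k=\varphi(R_k)$ with $\varphi$ locally bounded. Since $\hat\lambda_k>0$ and $H_k\succ0$, these full-step runs are also the unique sSQP runs for the *convex* program "minimize $f(x)$ subject to $h(x)\le0$". Parts (d) and (e) cover the penalty iteration for every sequence $\sigma_k\downarrow0$ with $\sigma_0\lambda_0\le h(x^0)$.

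The number $1.72$ is an upper approximation of $\exp(1)-1$. The latter is the limit of $1/(1-\Gamma_\nu)$, where $\Gamma_\nu$ are the residual constants found in [3].

The construction gives no explicit bound on the degree of $h$. For the usual parameter, and for particular starting points, degree three is enough.

**THEOREM 3.5** *Consider "minimize $x$ subject to $x^3=0$". For every sufficiently large $\lambda_0$ there is $x_0$ such that sSQP with $\sigma_k=R_k$ is well defined, $x_k\to0$, and $R_k\ge1$ for all $k$.*

*Proof* For $\lambda>0$ put $u=\sqrt{3\lambda}\,x$, $w=\sqrt{3\lambda}\,d$ and $\Delta=\lambda^+-\lambda$. Then $r=1+u^2$, and (3)–(4) become
$$1+2uw+u^2(1+\Delta/\lambda)=0,\qquad (3\lambda)^{-3/2}(u^3+3u^2w)=R\,\Delta.$$
Let $u$ range over a compact set not containing $0$, and let $\lambda\to\infty$. Then $R=1+u^2+o(1)$, the system is nonsingular, and uniformly
$$u^+=A(u)+o(1),\qquad \Delta=(3\lambda)^{-3/2}\big(\psi(u)+o(1)\big),$$
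where
$$A(u)=\frac12\Big(u-\frac1u\Big),\qquad \psi(u)=-u\Big(\frac12+\frac1{1+u^2}\Big).$$

We use the classical identity $A(-\cot\phi)=-\cot2\phi$. It shows that $\bar u=-\cot(\pi/7)$ has period three, and that the third iterate $A^3$ has derivative $8$ at $\bar u$. The orbit is approximately $-2.08,\,-0.80,\,0.23$. The values of $\psi$ at these points exceed $1$, $0$ and $-3/8$, respectively, so their sum is positive.

Let $I$ be a small compact interval centred at $\bar u$, and let $\lambda_0$ be large. The map $(u,\lambda)\mapsto(\tilde u,\tilde\lambda)$ given by three sSQP steps is continuous on $I\times[\lambda_0,\infty)$ and satisfies $\tilde\lambda\ge\lambda+\lambda^{-3/2}/C$. Moreover, $\tilde u$ lies to the left of $I$ when $u$ is the left endpoint, and to the right of $I$ when $u$ is the right endpoint.

Keep $\lambda_0$ fixed and regard $u_{3j}$ as a function of $u_0\in I_0=I$. Suppose that it maps a compact interval $I_j$ continuously onto $I$. Then $u_{3j+3}$ is continuous on $I_j$ and takes values on both sides of $I$. So it maps some compact subinterval $I_{j+1}\subset I_j$ onto $I$.

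For $u_0\in\bigcap_jI_j$, the run is well defined, $u_k$ is bounded and $\lambda_k\to\infty$. Hence $x_k\to0$, while $R_k\ge1+u_k^2\ge1$. ■

## 4. Stabilized SQP runs that satisfy approximate KKT conditions

We return to problem (1). The next theorem assumes neither multipliers nor convex subproblems, and it allows any solution of (3)–(4) at each iteration.

An *abnormal multiplier* at a feasible point $x^*$ is a nonzero $(\lambda,\mu)\in\mathbb R^m\times\mathbb R^p_+$ with $\nabla h(x^*)\lambda+\nabla g(x^*)\mu=0$ and $\mu^Tg(x^*)=0$.

**THEOREM 4.1** *Let $\sigma_k=\varphi(R_k)$, where $\varphi$ is positive and nondecreasing on $(0,\infty)$ and $\varphi(t)\le C(1+t)$. Suppose that an infinite sSQP run has $x^k\to x^*$, with $x^*$ feasible. Then $\liminf R_k=0$ in each of the following cases:*

(a) *The constraints are polynomials of degree at most two.*

(b) *$\liminf k\|d^k\|^2<\infty$. This holds if $\sum\|d^k\|^2<\infty$, and in particular if the primal sequence has finite length.*

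(c) *$\nabla^2(\lambda^Th+\mu^Tg)(x^*)$ is nonsingular for every abnormal multiplier $(\lambda,\mu)$ at $x^*$.*

*Proof* Suppose that $R_k\ge\varepsilon>0$ for all large $k$. Then $\sigma_k\ge\varphi(\varepsilon)>0$. Since $d^k\to0$, (4) shows that the multiplier increments tend to zero for the equalities and for the inequalities active at $x^*$.

If $g_i(x^*)<0$, then for large $k$
$$\mu_i^{k+1}\le\big(\mu_i^k-|g_i(x^*)|/(2\sigma_k)\big)_+, \tag{18}$$
so $\mu_i^k$ converges. Therefore $y^{k+1}-y^k\to0$ and $\|y^k\|=o(k)$.

It follows that $\sigma_k\le C(1+\|y^k\|)=O(k)$, so $\sum1/\sigma_k=\infty$. By (18), the inactive multipliers eventually vanish. Thus the last two blocks of the residual (2) tend to zero. To reach a contradiction, it suffices to prove that $\liminf\|r^k\|=0$. By (5),
$$\|r^{k+1}\|\le o(1)+C'\|y^k\|\,\|d^k\|^2. \tag{19}$$
In case (a), $C'=0$. In case (b), the last term tends to zero along a subsequence.

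In case (c), we claim that $\|y^k\|\|d^k\|^2=o(1+\|r^k\|)$. Otherwise, along a subsequence,
$$1+\|r^k\|\le C\|y^k\|\,\|d^k\|^2. \tag{20}$$
Along it, $\|y^k\|\to\infty$ and $r^k/\|y^k\|\to0$. Passing to a further subsequence, $y^k/\|y^k\|$ converges to an abnormal multiplier. So $H_k/\|y^k\|$ converges to a nonsingular matrix.

By (3), $H_kd^k=-r^k+o(1)$. Hence $\|y^k\|\|d^k\|\le C(1+\|r^k\|)$, which contradicts (20) because $d^k\to0$. This proves the claim. Now (19) gives $\|r^{k+1}\|\le o(1)(1+\|r^k\|)$, and so $r^k\to0$. ■

Theorems 3.5 and 4.1 give an exact threshold. With $\sigma_k=R_k$, all runs converging to a feasible point are suitable, on all problems with polynomial constraints of degree at most $D$, if and only if $D\le2$.

We next ask how long it takes to stop. The following assumption is a multidimensional version of the example "minimize $x$ subject to $x^2=0$" of [3,4].

**Assumption A** *There are only equality constraints, $h(x^*)=0$, $\operatorname{rank}h'(x^*)=m-1$, and $\nabla f(x^*)\notin\operatorname{range}\nabla h(x^*)$. For a unit vector $\eta$ with $\nabla h(x^*)\eta=0$, the matrix $Q=\nabla^2(\eta^Th)(x^*)$ is positive definite on $K=\ker h'(x^*)$.*

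The iteration, $R$ and $\|\lambda\|$ are invariant under orthogonal transformations of the constraints. In the proofs we may therefore take $x^*=0$ and write
$$h=(h_1,\hat h),\qquad \lambda=(\Lambda,\pi),\qquad h_1=\eta^Th,\qquad \Lambda=\eta^T\lambda.$$
Then $\nabla h_1(0)=0$, and $A=\hat h'(0)$ has full row rank and kernel $K$.

Let $P_K$ be the orthogonal projection onto $K$, and let $v\in K$ solve $P_K(\nabla f(0)+Qv)=0$. Then $v\ne0$ and $q=v^TQv>0$. For $\Lambda>0$ put $X=\Lambda x$. Taylor's formula gives
$$P_Kr=P_KQ(X-v)+O\big(\|x\|(1+\|X\|+\|\pi\|)\big).$$
Since the map $Z\mapsto(P_KQZ,AZ)$ is injective, for small $x$ we obtain
$$\|X-v\|\le C\big(R+\|AX\|+\|x\|(1+\|X\|+\|\pi\|)\big). \tag{21}$$

**LEMMA 4.2** *Under Assumption A, suppose that $\Lambda>0$ and that $\|x\|$, $R$ and $\omega=\Lambda R$ are sufficiently small. Then*
$$X=v+O(\omega),\quad \|x\|\asymp1/\Lambda,\quad \pi=O(1),\quad \Lambda^2h_1(x)=q/2+O(\omega),\quad \Lambda^2R\ge q/4.$$
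*Moreover, there are points with $\Lambda>0$ at which $\|x\|+(1+\|\lambda\|)R$ is arbitrarily small.*

*Proof* From $r=\nabla f+\Lambda\nabla h_1+\nabla\hat h\,\pi$ we get $\|\pi\|\le C(1+\|X\|)$. From $\|\hat h(x)\|\le R$ we get $\|AX\|\le\omega+C\|x\|\|X\|$. Substituting in (21) and absorbing the terms $\|x\|\|X\|$ gives
$$X=v+O(\|x\|+R+\omega).$$
Hence $\pi=O(1)$, $\|x\|\asymp1/\Lambda$, and
$$\Lambda^2R\ge\Lambda^2h_1(x)=\tfrac12X^TQX+O(1/\Lambda)\ge q/4.$$
Thus $1/\Lambda$, $\|x\|$ and $R$ are all $O(\omega)$, and the estimates follow.

For the last assertion, regard $r=0$, $\Lambda\hat h=0$ as equations in $(X,\pi)$ with parameter $1/\Lambda$. They and their Jacobian extend continuously to $1/\Lambda=0$. There they become the nonsingular linear system $\nabla f(0)+QX+A^T\pi=0$, $AX=0$. The implicit function theorem gives bounded solutions for all large $\Lambda$, and these have $R=|h_1(x)|=O(\Lambda^{-2})$. ■

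Since there is no multiplier to start close to, a small residual takes its place in the local theorem.

**THEOREM 4.3** *Under Assumption A there is $\varepsilon_0>0$ such that the following holds whenever*
$$\eta^T\lambda^0>0,\qquad \|x^0-x^*\|+(1+\|\lambda^0\|)R_0<\varepsilon_0.$$

(a) *If $\sigma_k=R_k$, the sSQP run is uniquely defined and, as $k\to\infty$,*
$$\|\lambda^k\|\asymp k,\qquad \|x^k-x^*\|\asymp k^{-1},\qquad R_k\asymp k^{-2}.$$
*The AKKT test is first passed after $\Theta(\varepsilon^{-1/2})$ iterations, and the CAKKT test after $\Theta(\varepsilon^{-1})$ iterations.*

(b) *If $\sigma_k=R_k/(1+\|\lambda^k\|)^2$, the run is uniquely defined and $x^k\to x^*$ R-linearly. Both tests are first passed after $\Theta(\log(1/\varepsilon))$ iterations.*

*The constants may depend on the problem and on the starting point.*

*Proof of (a)* Consider a point as in Lemma 4.2. Eliminating the multiplier from (3)–(4) gives
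$$Wd=-r-\nabla h\,h/R,\qquad W=H+\nabla h\nabla h^T/R.$$
Here $H/\Lambda=Q+O(1/\Lambda)$ and $\hat h'(x)=A+O(1/\Lambda)$, while $1/(\Lambda R)=1/\omega$ is large. By Finsler's lemma, $Q+aA^TA\succ0$ for some $a>0$. Hence $W\succeq\Lambda I/C$, and the step is unique.

Choose $d_0$ with $\hat h'(x)d_0=-\hat h(x)$ and $\|d_0\|\le CR$. Then
$$W(d-d_0)=-r-Hd_0-\nabla h_1\,(h_1+h_1'd_0)/R=O(\omega),$$
because $\nabla h_1=O(1/\Lambda)=O(\omega)$. Thus $\|d\|\le CR$ and $h_1'd=O(\omega/\Lambda^2)$. By (4) and Lemma 4.2,
$$\Lambda^+-\Lambda=\frac{q/2+O(\omega)}{\Lambda^2R}\in(0,C]. \tag{22}$$
Equation (3) now gives $\pi^+-\pi=O(\omega)$. Using (5) and $h(x^+)=R(\lambda^+-\lambda)+O(R^2)$, we obtain $R^+\le C(\Lambda^{-2}+\omega R)$. So there is a constant $C_1\ge1$ such that
$$(\Lambda^+)^2R^+\le C_1(1+\omega\Lambda^2R),\qquad \omega^+\le C_1(1/\Lambda+\omega^2),\qquad \|x^+\|\le C_1/\Lambda. \tag{23}$$

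Fix a small $\varepsilon_1\le1/(2C_1)$. By (22) and (23), the region
$$\|x\|\le\varepsilon_1,\qquad \omega\le\varepsilon_1,\qquad \Lambda\ge2C_1/\varepsilon_1$$
is invariant. By Lemma 4.2, it contains the starting point if $\varepsilon_0$ is small.

In this region the numbers $Y_k=\Lambda_k^2R_k$ satisfy $q/4\le Y_{k+1}\le C_1+Y_k/2$. Hence $Y_k\asymp1$, and (22) gives $\Lambda_k\asymp k$. The three orders and the AKKT count follow.

Finally, $(\lambda^k)^Th(x^k)\asymp1/k$ and $\|\lambda^k\|\|h(x^k)\|=O(1/k)$. Both quantities are orthogonally invariant. So $\max_i|\lambda_i^kh_i(x^k)|\asymp1/k$ for the original constraints, which gives the CAKKT count.

*Proof of (b)* We show that the iteration alternates between a step that multiplies $\Lambda$ by a factor bounded away from one and a step that restores a small residual.

*One step.* Let $\mathcal N$ be a small compact neighbourhood of the segment $[v/2,v]$. Consider points with $X\in\mathcal N$, $\|\pi\|\le M$ and $\Lambda$ large. Then $R=O(1)$ and $\sigma=O(\Lambda^{-2})$. Put
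$$D=\Lambda d,\qquad \Lambda^+=(1+\rho)\Lambda,\qquad S=\sigma\Lambda^3\in[\Lambda R/2,\ \Lambda R].$$
Equations (3)–(4) form a linear system in $(D,\pi^+,\rho)$. Up to $O(1/\Lambda)$ in its coefficients and constant terms, it is
$$\nabla f(0)+QD+(1+\rho)QX+A^T\pi^+=0,\qquad A(X+D)=0,\qquad \tfrac12X^TQX+X^TQD=S\rho.$$
Let $\Pi$ be the projection onto $K$ defined by $P_KQ\Pi=P_KQ$. The first two equations determine $(D,\pi^+)$ as an affine function of $\rho$, with
$$X+D=v-\rho\,\Pi X+O\big((1+|\rho|)/\Lambda\big). \tag{24}$$
The third then gives
$$\rho=\frac{X^TQv-\frac12X^TQX+O(1/\Lambda)}{S+X^TQ\,\Pi X+O(1/\Lambda)}. \tag{25}$$
At $X=av$, with $1/2\le a\le1$, the main terms of the numerator and denominator are $qa(1-a/2)$ and $S+qa^2$. Therefore, if $\mathcal N$ is small, the step is unique and $\rho\asymp1/(1+S)$.

For $\Lambda$ large in terms of $M$, the quantities $\rho$, $D$ and $\pi^+$ have bounds independent of $M$. Fix $M$ larger than this bound on $\pi^+$ and the bound on $\pi$ in Lemma 4.2. Then $\|\pi\|\le M$ is preserved. From (24), (4) and (5),
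$$X^+=(1+\rho)(v-\rho\,\Pi X)+O(1/\Lambda),\qquad h(x^+)=O(\Lambda^{-2}),\qquad R^+\le C(\rho\|D\|+1/\Lambda). \tag{26}$$
In particular $AX^+=O(1/\Lambda)$, so (21) gives
$$\|X^+-v\|\le C(R^++1/\Lambda). \tag{27}$$

*Two steps.* Call a point *centred* if
$$\Lambda R\le b,\qquad \|X-v\|\le\delta,\qquad \|\pi\|\le M,\qquad \Lambda\ge\bar\Lambda.$$
We will choose $b$, then $\delta$ small, then $\bar\Lambda$ large. The constants in (24)–(27) do not depend on these choices.

At a centred point, (25) gives $\rho_b\le\rho\le0.6$, where $\rho_b=q/(4(b+q))$. By (26),
$$X^+=(1-\rho^2)v+O(\delta+1/\Lambda)\in\mathcal N,$$
and (27) gives $R^+\ge\rho_b^2/C$.

Let $\rho^+$ and $D^+$ refer to the following step. By (25), (24) and (27), for large $\bar\Lambda$,
$$0<\rho^+\le\frac{C}{\Lambda^+R^+},\qquad \|D^+\|\le C(R^++\rho^++1/\Lambda)\le3CR^+.$$
Thus $\rho^+\|D^+\|\le C/\Lambda^+$, and (26) yields $\Lambda^{++}R^{++}\le C_2$, with $C_2$ independent of $b$ and $\delta$. Choose $b=C_2$. Also $X^{++}=v+O(\rho^++1/\Lambda)$, which is within $\delta$ of $v$ for large $\bar\Lambda$. So the point reached after two steps is centred, and $\Lambda^{++}\ge(1+\rho_b)\Lambda$.

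*Conclusion.* By Lemma 4.2, the starting point is centred if $\varepsilon_0$ is small. Hence all even iterates are centred, $\Lambda_k$ grows at least geometrically, and $\|x^k\|\asymp1/\Lambda_k$.

For even $k\ge2$, both $R_k$ and $\|\lambda^k\|\|h(x^k)\|$ are $O(1/\Lambda_k)$. This gives the upper bound for both tests. For the lower bound, note that $R_k\ge h_1(x^k)\ge1/(C\Lambda_k^2)$ and $\Lambda_{k+1}\le C\Lambda_k$ for all $k$. ■

When the multiplier estimates stay bounded, the two parameters in Theorem 4.3 differ only by a bounded factor. The rescaling changes the order of the parameter only when they diverge.

## 5. Conclusions

For the exact-Hessian iterations studied here, the question raised in [3] has a negative answer. No rule for the stabilization parameter makes sSQP suitable, even on convex polynomial problems in three variables. Recomputing the multiplier for the stopping test does not help. Neither does damping with a problem-independent lower bound on the step length, if the dimension is unrestricted. The guarantees of globalized methods such as [3,9] therefore cannot be obtained from stabilization alone.

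Stabilization nevertheless removes the failure found in [3], which occurs along linearly convergent sequences. With the usual parameter, a run that converges to a feasible point can fail only if the constraints are not quadratic and $\sqrt k\,\|d^k\|\to\infty$. Under Assumption A the price is sublinear convergence, and dividing the parameter by $(1+\|\lambda^k\|)^2$ restores a linear rate.

Our results do not cover quasi-Newton variants such as [7], unless their errors satisfy (9). We do not know the least degree for which Theorem 3.4 holds, or whether Theorem 4.3 extends to inequality constraints and higher corank.
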